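# SHARP BOUNDS ON THE NUMBER OF RESTRICTIONS IN SEMI-INFINITE PROGRAMMING WITH CONNECTED VIOLATION SETS

Claude

*Autonomous unpublished manuscript*

The Kuhn-Tucker conditions of a semi-infinite multiobjective program in $n$ variables can be written with $n$ restrictions. We determine how far this number can be lowered at a point satisfying the Mangasarian-Fromovitz qualification, assuming that at nearby points the set of violated indices is empty or $(d-1)$-connected. For compact index sets in $\mathbb R^q$ and $n\ge d+2$, the worst case is exactly $1$, $2$ or $\lceil n/(d+1)\rceil$, according as $q\le d$, $d<q\le 2d$ or $q>2d$. If instead the lower level problems have only global local maxima, and the compact index set is unrestricted, it is exactly $\lceil n/2\rceil$. The lower bounds are attained by linear semi-infinite programs with $C^\infty$ coefficients and a Slater point.

AMS Subject Classification: 90C34, 90C29, 52A35.

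Key words: semi-infinite programming, invexity, efficiency, Carathéodory number.

## INTRODUCTION

By Carathéodory's theorem, the Kuhn-Tucker conditions of a semi-infinite program in $n$ variables need at most $n$ active restrictions [7]. Caristi, Ferrara and Ştefănescu [3] obtained such conditions for weakly and properly efficient solutions under generalized $(\Phi,\rho)^w$-invexity. They stressed that the bound $n$ limits the combinations of indices to be examined, and they built it into a dual of Mond-Weir type. Their substitute for convexity concerns only the decision variable. At the other extreme, when the restrictions are also concave in the index, saddle point theorems [4], [15] suggest that one restriction is enough. Here we find the exact bounds between these two extremes.

The closest earlier results are geometric. Extending a theorem of Fenchel, Bárány and Karasev [2] showed that $d$ terms can be saved in Carathéodory's theorem for a compact set all of whose linear images in $\mathbb R^d$ are convex. Dobbins [5] proved that each point of a $kd$-dimensional polytope is the barycenter of $k$ points of its $d$-faces; see also [6]. Our hypothesis is a nonlinear relative of the two-piece property and of tightness [1], [10]. It divides the number of terms by $d+1$ and requires no polyhedral structure.

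We study the problem

$$(VP):\quad \min\{f(x)\mid x\in X_0,\ g(x,y)\le 0\ \ \forall y\in Y\}.$$

Throughout, $X_0\subset\mathbb R^n$ is open, $Y$ is a nonempty compact subset of a Banach space, $f=(f_1,\dots,f_p)$ is differentiable, and $g$ and $\nabla_xg$ are continuous on $X_0\times Y$. The feasible set is $X$. The sets of active and of violated indices are

$$J(x)=\{y\in Y\mid g(x,y)=0\},\qquad V(x)=\{y\in Y\mid g(x,y)>0\}.$$

Weak efficiency and proper efficiency (in Geoffrion's sense) have their usual meaning. The Kuhn-Tucker conditions with $k$ restrictions at $a\in X$ are

$$\sum_{i=1}^p\lambda_i\nabla f_i(a)+\sum_{j=1}^k\mu_j\nabla_xg(a,y^j)=0,\qquad \lambda\in\mathbb R^p_+\setminus\{0\},\ \ \mu_j\ge0,\ \ y^j\in J(a).\tag{1}$$

*Definition 1.* The point $a\in X$ is regular if it satisfies the Mangasarian-Fromovitz qualification: there is $\zeta\in\mathbb R^n$ with $\langle\zeta,\nabla_xg(a,y)\rangle<0$ for all $y\in J(a)$.

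For integers $n,q\ge1$ and $d\ge0$ put

$$N(n,d,q)=\begin{cases}\min\{n,q+1\}&\text{if } q\le d,\\ \min\{n,q+2\}&\text{if } d<q\le 2d,\\ n&\text{if } q>2d,\end{cases}\qquad \kappa(n,d,q)=\left\lceil\frac{N(n,d,q)}{d+1}\right\rceil .$$

Suppose that $a$ is regular, $Y\subset\mathbb R^q$, and $V(x)$ is empty or $(d-1)$-connected for $x$ near $a$. We prove that the active gradients have rank at most $N(n,d,q)$, and that (1), whenever it holds, can be written with $\kappa(n,d,q)$ restrictions (Theorems 1 and 2). Theorem 4 attains both bounds for all $n,d,q$. For instance, if the nonempty violation sets are path connected and $n\ge3$, the worst case is

$$1\ \text{ for } Y=[0,1],\qquad 2\ \text{ for } Y=[0,1]^2,\qquad \lceil n/2\rceil\ \text{ for } Y=[0,1]^3 .$$

Theorems 3 and 5 give the exact bound $\lceil n/2\rceil$ at regular points, for unrestricted $Y$, when all local maxima of $g(x,\cdot)$ are global. The last section draws the consequences for duality.

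## CONDITIONS ON THE LOWER LEVEL PROBLEM

The lower level problem at $x$ is the maximization of $g(x,\cdot)$ on $Y$. A space is $(d-1)$-connected if it is nonempty and, for $0\le i<d$, each continuous map of the sphere $S^i$ into it extends continuously to the ball.

*Definition 2.* Condition $(C_d)$ holds at $a$ if $V(x)$ is empty or $(d-1)$-connected for every $x$ in a neighborhood of $a$.

*Definition 3.* Condition $(LG)$ holds at $a$ if, for every $x$ in a neighborhood of $a$, each local maximizer of $g(x,\cdot)$ on $Y$ is global.

Condition $(C_0)$ is void, so $d=0$ is the setting of [3]. Condition $(C_1)$ says that the violation sets are path connected. It does not follow from $(LG)$, which allows separate peaks of equal height.

The top of this scale is reached when all stationary points of the lower level problem are optimal, the property behind Martin's KT-invexity [12]. The proof is a standard deformation argument; see [16] for related results on connectedness.

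**PROPOSITION 1.** *Let $Y\subset\mathbb R^q$ be convex. Suppose that, for each $x$ near $a$, the function $h=g(x,\cdot)$ is $C^1$ near $Y$, and that each $y\in Y$ with $\langle\nabla h(y),y'-y\rangle\le0$ for all $y'\in Y$ maximizes $h$ on $Y$. Then $(C_d)$ holds at $a$ for every $d$.*

*Proof.* Let $\varphi:S^i\to V(x)$ be continuous and let $0<b<\min h\circ\varphi$. Put $e(y)=\Pi_Y(y+\nabla h(y))-y$, where $\Pi_Y$ is the metric projection. Then $\langle\nabla h,e\rangle\ge\|e\|^2$, and $e$ has no zero on the compact set $\{h\le b\}$. So there are $\beta>0$ and $t_0\in(0,1]$ such that $h(y+te(y))\ge h(y)+\beta t$ whenever $h(y)\le b$ and $0\le t\le t_0$.

Choose a continuous $t:Y\to[0,t_0]$ equal to $t_0$ on $\{h\le0\}$ and to $0$ on $\{h\ge b\}$. The self-map $y\mapsto y+t(y)e(y)$ of $Y$ never decreases $h$ and fixes the image of $\varphi$. Some iterate of it sends $Y$ into $V(x)$. Extend $\varphi$ to a map of the ball into $Y$ and compose with this iterate. □

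We also recall the notions of [3] that will be used. The function $\Phi(x,a,\cdot)$ is quasi-convex on $\mathbb R^{n+1}$, and it is negative inside any segment at whose ends it is respectively negative and nonpositive. Moreover, $\Phi(x,a,(0,t))\ge0$ for $t\ge0$. A differentiable function $h$ is $(\Phi,\rho)^w$-*quasi invex* at $a$ if, for $x\in X$,

$$h(x)\le h(a)\ \Longrightarrow\ \Phi(x,a,(\nabla h(a),\rho(x,a)))\le0 .$$

It is $(\Phi,\rho)^w$-*semistrict quasi invex* at $a$ if this implication holds with both inequalities strict. The *weak Slater condition* requires that any $n+1$ restrictions hold strictly at some point of $X$. Affine functions have both invexity properties, with $\rho=0$ and $\Phi(x,a,(z,t))=\langle z,x-a\rangle$.

## NECESSARY CONDITIONS

We begin with two topological lemmas. Simplices are closed, and the superscript $(d)$ denotes the union of the faces of dimension at most $d$. A family $W(\eta)$, $\eta\in D$, of subsets of a metric space $Z$ is called *$d$-admissible* if each $W(\eta)$ is $(d-1)$-connected and $\{(\eta,z)\mid z\in W(\eta)\}$ is open in $D\times Z$.

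The first lemma is a skeletal form of known selection arguments; compare [17].

**LEMMA 1.** *Let $D$ be a finitely triangulated space and $W$ a $d$-admissible family on $D$. There are an iterated barycentric subdivision $T$ and a continuous map $s:T^{(d)}\to Z$ such that*

$$s(\sigma^{(d)})\subset W(\eta)\quad\text{for all }\sigma\in T\text{ and }\eta\in\sigma.\tag{2}$$

*Proof.* We obtain (2) with $i$ in place of $d$, for $i=-1,0,\dots,d$, starting from the empty map. Suppose $T$ and $s$ are given for some $i<d$.

For $\eta\in D$, let $A_\eta$ be the subcomplex formed by the simplices containing $\eta$ and their faces. Then $s$ maps $A_\eta^{(i)}$ into $W(\eta)$, so it extends to $s_\eta:A_\eta^{(i+1)}\to W(\eta)$. The image of $s_\eta$ is compact. Hence it lies in $W(\eta')$ for all $\eta'$ in an open neighborhood $U_\eta$ of $\eta$. Shrink $U_\eta$ so that it meets only simplices containing $\eta$.

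Subdivide $T$ barycentrically, at least once, to obtain $T'$ with the following property: for each $\tau\in T'$, the simplices having $\tau$ as a face all lie in one set $U_{\eta(\tau)}$. Send each vertex of $T'$ to a vertex of the smallest simplex of $T$ containing it. This defines a simplicial map $\pi:T'\to T$ with $\pi(\sigma)\subset\sigma$ for $\sigma\in T$.

Put $s'=s\circ\pi$ on $T'^{(i)}$, and $s'=s_{\eta(\tau)}\circ\pi$ on each $(i+1)$-simplex $\tau$ of $T'$. The latter is defined because a simplex of $T$ containing $\tau$ meets $U_{\eta(\tau)}$, and so belongs to $A_{\eta(\tau)}$. The two definitions agree on the boundary of $\tau$.

Let $\eta\in\sigma'\in T'$. Then $s'(\sigma'^{(i)})\subset W(\eta)$ by the induction hypothesis. For each $(i+1)$-face $\tau$ of $\sigma'$ we have $\eta\in U_{\eta(\tau)}$, so $s'(\tau)\subset W(\eta)$. □

The next proof splits a simplex into a join of small faces, a standard device of dimension theory. Joins are combined with fixed point arguments also in [2, Section 5].

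**LEMMA 2.** *Let $E$ be a Euclidean space of dimension $r\ge1$, let $c\in E\setminus\{0\}$, and put*

$$D=\{\eta\in E\mid\|\eta\|=1,\ \langle\eta,c\rangle\ge0\}.\tag{3}$$

*Let $\Gamma:Z\to E$ be continuous, and let $W$ be a $d$-admissible family on $D$ with $\langle\eta,\Gamma(z)\rangle>0$ for $z\in W(\eta)$. Then some convex combination of $k=\lceil r/(d+1)\rceil$ points of $\Gamma(Z)$ lies on the line $\mathbb Rc$.*

*Proof.* The case $r=1$ is trivial. Otherwise triangulate the $(r-1)$-ball $D$ and apply Lemma 1. Each vertex of $T$ is the barycenter of a simplex of the preceding subdivision; label it with the dimension of that simplex. The labels lie in $\{0,\dots,r-1\}$ and are distinct on each simplex of $T$. Divide them into $k$ classes of size at most $d+1$.

For $\eta\in\sigma\in T$, let $\theta_j(\eta)$ be the sum of the barycentric coordinates of $\eta$ in class $j$. If $\theta_j(\eta)>0$, these coordinates, divided by $\theta_j(\eta)$, define a point $\eta_j\in\sigma^{(d)}$. The map

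$$F(\eta)=\sum_{j:\ \theta_j(\eta)>0}\theta_j(\eta)\,\Gamma(s(\eta_j))$$

is continuous, since $\Gamma\circ s$ is bounded. By (2), $\langle\eta,F(\eta)\rangle>0$.

Let $\Pi$ be the orthogonal projection onto $c^\perp$. It maps $D$ homeomorphically onto the unit ball of $c^\perp$ and fixes the boundary, where $\langle\eta,\Pi F(\eta)\rangle>0$. By Brouwer's theorem, $\Pi F$ has a zero. □

Now fix a regular point $a$, with $\zeta$ as in Definition 1. Write

$$J=J(a),\qquad\gamma(y)=\nabla_xg(a,y),\qquad Q=\gamma(J),\qquad E=\operatorname{span}Q,\qquad r=\dim E,$$

and let $K$ be the convex cone generated by $Q$. The continuity of $\nabla_xg$ gives, as $t\downarrow0$,

$$t^{-1}g(a+t\eta,y)=t^{-1}g(a,y)+\langle\eta,\gamma(y)\rangle+o(1),\tag{4}$$

uniformly for $y\in Y$ and bounded $\eta$.

**LEMMA 3.** *Assume $(C_d)$ at the regular point $a$, with $J\neq\emptyset$. Let $Z$ be an open neighborhood of $J$ in $Y$. Let $D\subset\mathbb R^n$ be compact, with $\max_{z\in Q}\langle\eta,z\rangle>0$ for all $\eta\in D$. Then there is a $d$-admissible family on $D$ with*

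$$W(\eta)\subset\{y\in Z\mid\langle\eta,\gamma(y)\rangle>0\}.$$

*Proof.* After replacing $\zeta$ by a small positive multiple, we find $\beta>0$ such that $\max_{z\in Q}\langle\eta+\zeta,z\rangle>\beta$ on $D$ and $\langle\zeta,\gamma\rangle<-\beta$ on $J$. Shrink $Z$ so that the last inequality holds on $Z$.

Put $W(\eta)=V(a+t(\eta+\zeta))$, with $t>0$ so small that $(C_d)$ applies and the error in (4) is at most $\beta$. The graph is open, and (4) shows that $W(\eta)\ne\emptyset$. Since $g(a,\cdot)<0$ on the compact set $Y\setminus Z$, we have $W(\eta)\subset Z$ for all $\eta\in D$ when $t$ is small. Finally, for $y\in W(\eta)$, (4) gives

$$0<\langle\eta+\zeta,\gamma(y)\rangle+\beta<\langle\eta,\gamma(y)\rangle.\qquad\square$$

**THEOREM 1.** *If $a$ is regular and $(C_d)$ holds at $a$, then each vector of $K$ is a nonnegative combination of at most $\lceil r/(d+1)\rceil$ points of $Q$.*

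*Proof.* We may assume $J\ne\emptyset$. Put $k=\lceil r/(d+1)\rceil$, and let $Q_k$ be the set of convex combinations of $k$ points of $Q$. It is compact and $\langle\zeta,\cdot\rangle<0$ on it, so $\mathbb R_+Q_k$ is closed. It therefore suffices to treat a vector $c$ in the relative interior of $K$. Such a vector satisfies $\langle\zeta,c\rangle<0$.

Define $D$ by (3). For $\eta\in D$ and small $t>0$, the vector $c+t\eta$ lies in $K$ and has positive product with $\eta$. Hence

$$\max_{z\in Q}\langle\eta,z\rangle>0\quad\text{for all }\eta\in D.\tag{5}$$

Apply Lemma 3 with $Z$ the open $\varepsilon$-neighborhood of $J$. Then apply Lemma 2, with $\Gamma(y)$ the orthogonal projection of $\gamma(y)$ onto $E$. Letting $\varepsilon\to0$ and passing to a subsequence of the weights and indices, we obtain $b\in Q_k\cap\mathbb Rc$. Both $\langle\zeta,b\rangle$ and $\langle\zeta,c\rangle$ are negative, so $c$ is a positive multiple of $b$. □

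A low-dimensional index set also limits $r$. For $d=1$, the next result is a relative of known bounds on spaces of functions with connected positive sets on graphs [9] and surfaces [14]. The proof follows the deleted join approach to the van Kampen-Flores theorem [13].

**THEOREM 2.** *Let $a$ be regular, let $(C_d)$ hold at $a$, and let $Y\subset\mathbb R^q$. Then $r\le N(n,d,q)$.*

*Proof.* Clearly $r\le n$. Suppose that $r\ge m+2$ for some $m\ge1$. Take $c$ in the relative interior of $K$, and let $S^m$ be the unit sphere of an $(m+1)$-dimensional subspace of $E\cap c^\perp$. By (5) and Lemma 3, there is a $d$-admissible family on $S^m$ with $W(\eta)\cap W(-\eta)=\emptyset$.

Triangulate $S^m$ as the boundary of a cross-polytope. Lemma 1 gives a centrally symmetric triangulation $T$ and a continuous $s:T^{(d)}\to\mathbb R^q$ with

$$s(\sigma^{(d)})\cap s((-\sigma)^{(d)})=\emptyset\quad\text{for all }\sigma\in T.\tag{6}$$

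If $q\le d$, take $m=q$. Then $s$ is defined on all of $S^q$, and (6) contradicts the Borsuk-Ulam theorem. So $r\le q+1$.

If $d<q\le2d$, take $m=q+1\le2d+1$. Consider the join $\Sigma=T^{(d)}*T^{(d)}$, with points $\theta z\oplus(1-\theta)z'$, and the involution $\iota$ exchanging its factors. The subcomplex $\Sigma_\sigma=\sigma^{(d)}*(-\sigma)^{(d)}$ is a join of two $(d-1)$-connected complexes, so it is $2d$-connected [13, Section 4.4]. It increases with $\sigma$, and $\iota\Sigma_\sigma=\Sigma_{-\sigma}$.

We can therefore construct a continuous $h:S^m\to\Sigma$ with $h(\sigma)\subset\Sigma_\sigma$ and $h(-\eta)=\iota h(\eta)$. Indeed, in order of increasing dimension, extend $h$ over one simplex of each antipodal pair, and define it on the other by symmetry. Compose $h$ with

$$\theta z\oplus(1-\theta)z'\longmapsto\theta\,(1,s(z))-(1-\theta)\,(1,s(z'))\in\mathbb R^{q+1}.$$

The result is an odd map $S^{q+1}\to\mathbb R^{q+1}$. A zero would require $\theta=1/2$ and $s(z)=s(z')$, which (6) excludes. This again contradicts the Borsuk-Ulam theorem, so $r\le q+2$. □

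**THEOREM 3.** *If $a$ is regular and $(LG)$ holds at $a$, then each vector of $K$ is a nonnegative combination of at most $\lceil r/2\rceil$ points of $Q$.*

*Proof.* Assume $J\neq\emptyset$. For compact $C\subset Y$, with the convention $\max\emptyset=-\infty$, (4) gives

$$\lim_{t\downarrow0}\,t^{-1}\max_{y\in C}g(a+t\eta,y)=\max_{y\in C\cap J}\langle\eta,\gamma(y)\rangle.\tag{7}$$

We claim that every set $\{z\in Q\mid\langle\eta,z\rangle\ge b\}$ is connected. Otherwise it is covered by open sets $O_1,O_2\subset\mathbb R^n$ with disjoint closures, both meeting it. Then

$$\max_{Q\cap\partial O_j}\langle\eta,\cdot\rangle<\max_{Q\cap\overline O_j}\langle\eta,\cdot\rangle,\qquad j=1,2.$$

These inequalities survive a small change of $\eta$. The support function of $Q$ is differentiable almost everywhere, so we may assume that $\langle\eta,\cdot\rangle$ has a single maximizer on $Q$, say outside $\overline O_1$.

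By (7), for small $t$ the maxima of $g(a+t\eta,\cdot)$ on $\gamma^{-1}(\partial O_1)$, $\gamma^{-1}(\overline O_1)$ and $Y$ are strictly increasing in this order. A maximizer on the second set thus lies in the open set $\gamma^{-1}(O_1)$. It is a local maximizer on $Y$ which is not global. This proves the claim.

Take $c$ and $D$ as in the proof of Theorem 1. For small $\varepsilon>0$, the sets $\{z\in Q\mid\langle\eta,z\rangle>\varepsilon\}$, $\eta\in D$, are nonempty by (5). They are connected, being nested unions of connected sets. Let $W(\eta)$ be their open $\varepsilon$-neighborhoods in $E$. This family is $1$-admissible, and $\langle\eta,\cdot\rangle>0$ on $W(\eta)$.

Apply Lemma 2 with $Z$ the open $\varepsilon$-neighborhood of $Q$ in $E$ and $\Gamma$ the inclusion. Let $\varepsilon\to0$ and conclude as in Theorem 1. □

These theorems lower the number of restrictions in (1) without changing $\lambda$. In particular, they sharpen Theorems 5 and 6 of [3].

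**COROLLARY 1.** *Let $a$ be weakly efficient and let the weak Slater condition hold. Suppose that each $g(\cdot,y)$, $y\in J(a)$, is $(\Phi,\rho_y)^w$-semistrict quasi invex at $a$, with $\rho_y(\cdot,a)\ge0$ on $X$. Then* (1) *holds with*

1. *$k\le\lceil n/(d+1)\rceil$, under $(C_d)$;*
2. *$k\le\kappa(n,d,q)$, under $(C_d)$ with $Y\subset\mathbb R^q$;*
3. *$k\le\lceil n/2\rceil$, under $(LG)$;*
4. *$k\le1$, under the assumptions of Proposition 1.*

*If $a$ is properly efficient, all $\lambda_i$ can be taken positive.*

*Proof.* Theorems 5 and 6 of [3] give (1) with $k\le n$, and with all $\lambda_i>0$ in the properly efficient case.

Their argument also shows that $a$ is regular. Otherwise $0$ is a convex combination of $n+1$ vectors $\gamma(y^j)$, $y^j\in J$. At a point $x\in X$ satisfying these restrictions strictly, $\Phi(x,a,(\gamma(y^j),\rho_{y^j}(x,a)))<0$ for all $j$. Quasi-convexity then gives $\Phi(x,a,(0,t))<0$ for some $t\ge0$, which is impossible.

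Now apply Theorems 1–3 to $-\sum_i\lambda_i\nabla f_i(a)\in K$. For the fourth assertion take $d=n$. □

## LOWER BOUNDS

We first build a piecewise affine example on a neighborly complex, a familiar source of tight polyhedra [10]. We then transfer it to a cube and make it smooth.

Let $\Delta=\{z\in\mathbb R^N_+\mid\sum_l z_l=1\}$ and

$$\psi(z)=1-\max_{|I|\le d+1}\sum_{l\in I}z_l .$$

On $\Delta$ this function is concave, piecewise affine and nonnegative, and it vanishes exactly on $\Delta^{(d)}$.

**LEMMA 4.** *Let $L$ be a subcomplex of $\Delta$ containing $\Delta^{(d)}$. For all $x\in\mathbb R^N$ and $b\in\mathbb R$, the set*

$$H=\{z\in L\mid\langle x,z\rangle-\psi(z)>b\}$$

*is empty or $(d-1)$-connected.*

*Proof.* The function $h=\langle x,\cdot\rangle-\psi$ is convex. Let $\varphi:S^i\to H$ be continuous, with $i<d$. Suppose that $L\ne\Delta^{(d)}$, and let $\sigma$ be a face of $L$ of largest dimension. Then $\dim\sigma>d$.

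If $h>b$ on $\sigma$, deform $\varphi$ inside $\sigma$ so that it misses a relative interior point, which is possible because $i<\dim\sigma$. Then push it radially to $\partial\sigma$.

Otherwise, choose a relative interior point $z^0$ of $\sigma$ with $h(z^0)<\min h\circ\varphi$, and push radially from $z^0$. By convexity, moving a point $z$ with $h(z)>h(z^0)$ away from $z^0$ does not decrease $h$.

In both cases the homotopy stays in $H$ and frees the relative interior of $\sigma$. Repeating this step, we bring $\varphi$ into $H\cap\Delta^{(d)}$.

On $\Delta^{(d)}$ the inequality defining $H$ reads $\sum_l(x_l-b)z_l>0$. Let $I=\{l\mid x_l>b\}$. Shrink the coordinates outside $I$ to zero, renormalizing the sum to $1$. This deforms $\varphi$, within $H$, into the $d$-skeleton of the simplex with vertex set $I$. That skeleton lies in $H$ and is $(d-1)$-connected. □

For the smoothing we use two published results.

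- *Hoffman's bound* [8]. The distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation.
- *A case of Lacher's theorem on cell-like maps* [11]. If $G$ is a continuous surjection between convex polytopes whose fibers are convex, then $G:G^{-1}(U)\to U$ is a homotopy equivalence for each relatively open $U$.

**LEMMA 5.** *Let $P\subset\mathbb R^q$ be a convex polytope with nonempty interior, and let $F:P\to\mathbb R^m$ be continuous and piecewise affine. There is a continuous surjection $G:[0,1]^q\to P$ with convex fibers such that $F\circ G$ extends to a $C^\infty$ map on $\mathbb R^q$.*

*Proof.* Triangulate $P$ so that $F$ is affine on each simplex. Let $\ell_j$ be affine functions defining all facet hyperplanes of the $q$-simplices, and put $\omega=\sum_j|\ell_j|$. Let $b_\alpha$ be the distinct vertices of the cells into which these hyperplanes cut $P$. Define

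$$\Psi(y)=\max_{b\in P}\,(\langle b,y\rangle-\omega(b))=\max_\alpha\,(\langle b_\alpha,y\rangle-\omega(b_\alpha)).$$

The set $M(y)\subset P$ of maximizers is convex and $\omega$ is affine on it, so no $\ell_j$ changes sign on it. Hence $M(y)$ lies in one simplex, and $F$ is affine on $M(y)$.

The polyhedra $R_\alpha=\{y\mid b_\alpha\in M(y)\}$ cover $\mathbb R^q$ and overlap in null sets. There is $\delta>0$ with the following property: if $y$ is within distance $\delta$ of several $R_\alpha$, then these have a common point $y'$ with $\|y-y'\|\le1$. For a subfamily with nonempty intersection this follows from Hoffman's bound. For one with empty intersection, Farkas' lemma shows that no point is within $\delta$ of all its members when $\delta$ is small. There are only finitely many subfamilies.

Let $\chi$ be a $C^\infty$ probability density supported in the ball of radius $\delta$ about $0$. The functions $\theta_\alpha=1_{R_\alpha}*\chi$ form a smooth partition of unity. Put

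$$G=\nabla(\Psi*\chi)=\sum_\alpha\theta_\alpha b_\alpha .$$

For each $y$, all $b_\alpha$ with $\theta_\alpha(y)>0$ lie in one set $M(y')$ with $\|y-y'\|\le1$. Thus $G(y)\in M(y')$, and $F\circ G=\sum_\alpha\theta_\alpha F(b_\alpha)$ is $C^\infty$. The fibers of $G$ are convex, because $G$ is the gradient of a convex function.

Let $b$ be an interior point of $P$. The function $\Psi*\chi$ differs from the support function of $P$ by a bounded amount. So $\Psi*\chi-\langle b,\cdot\rangle$ attains its minimum, and $b=G(y)$ for some $y$. Since the interior point $b$ lies in $M(y')$, we have $\|y'\|\le\Lambda$, where $\Lambda$ is a Lipschitz constant of $\omega$. By compactness, $G$ maps the cube $[-\Lambda-1,\Lambda+1]^q$ onto $P$. Restrict $G$ to this cube and rescale. □

**THEOREM 4.** *For all $n,p,q\ge1$ and $d\ge0$ there is a problem $(VP)$ with $X_0=\mathbb R^n$ and $Y=[0,1]^q$ such that:*

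1. *$f$ is linear, $g$ is $C^\infty$ and affine in $x$, and there is a Slater point;*
2. *every set $\{y\in Y\mid g(x,y)>b\}$, $x\in\mathbb R^n$, $b\in\mathbb R$, is empty or $(d-1)$-connected;*
3. *$a=0$ is regular and properly efficient, and its active gradients have rank $N(n,d,q)$;*
4. *every relation* (1) *at $a$ has $k\ge\kappa(n,d,q)$.*

*Proof.* Put $N=N(n,d,q)$. We first choose a $q$-dimensional polytope $P$ and a piecewise affine map $\pi$ of $P$ onto a subcomplex $L$ of $\Delta$ containing $\Delta^{(d)}$.

If $N\le q+1$, take $L=\Delta$ and $P=\Delta\times[0,1]^{q+1-N}$, and let $\pi$ be the projection.

If $N\ge q+2$, then either $N=q+2$ and $q>d$, or $q\ge2d+1$. Consider the cyclic polytope with $N$ vertices in $\mathbb R^{q+1}$. It is simplicial, and any $d+1$ of its vertices span a face of dimension $d<q$. In the first case this holds because it is a simplex, and in the second because $2(d+1)\le q+1$ [18, Chapter 0]. Its Schlegel diagram [18, Chapter 5] is therefore a triangulation of a $q$-simplex $P$, with $N$ vertices, any $d+1$ of which span a face. Sending these vertices to those of $\Delta$ defines a piecewise affine homeomorphism $\pi$ of $P$ onto a suitable $L$.

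Apply Lemma 5 to $F=(\pi,\psi\circ\pi)$, and put $\xi=\pi\circ G$, which maps $Y$ onto $L$. With arbitrary numbers $c_{il}\ge1$, define

$$f_i(x)=-\sum_{l=1}^Nc_{il}x_l,\qquad g(x,y)=\sum_{l=1}^Nx_l\,\xi_l(y)-\psi(\xi(y)).\tag{8}$$

The first assertion holds, with the Slater point $(-1,\dots,-1)$.

Each set in the second assertion is $G^{-1}(\pi^{-1}(H))$, with $H$ as in Lemma 4. The set $\pi^{-1}(H)$ is open in $P$, and it is homeomorphic to $H$ or to the product of $H$ and a cube. Lemma 4 and Lacher's theorem give the assertion.

Since $L$ contains the vertices of $\Delta$, we have $X=\{x\mid x_1,\dots,x_N\le0\}$. The origin minimizes every $f_i$ on $X$, so it is properly efficient. Its active gradients are exactly the points of $\Delta^{(d)}\times\{0\}$. They have rank $N$, and $\zeta=(-1,\dots,-1)$ shows regularity.

Finally, $-\sum_i\lambda_i\nabla f_i(0)$ has $N$ positive coordinates, whereas an active gradient has at most $d+1$ nonzero ones. So (1) forces $k(d+1)\ge N$. □

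*Remark 1.* These problems satisfy the invexity assumptions of Corollary 1. Its first two bounds therefore cannot be lowered by strengthening invexity in $x$ to linearity. The case $d=0$, $q=1$ shows that smooth data on an interval may still need all $n$ restrictions allowed in [3].

The third bound of Corollary 1 is attained by an explicit example.

**THEOREM 5.** *Let $Y$ be the standard simplex of $\mathbb R^n$ and $\alpha=\frac12-\frac1{4n}$. Put $\phi(t)=e^{-1/t}$ for $t>0$ and $\phi(t)=0$ otherwise. On $X_0=\mathbb R^n$ define*

$$f_i(x)=-\sum_{l=1}^nx_l,\qquad g(x,y)=\langle x,y\rangle-\phi(\alpha-\|y\|^2).$$

*Then there is a Slater point, $(LG)$ holds everywhere, and $a=0$ is regular and properly efficient. Every relation* (1) *at $a$ has $k\ge\lceil n/2\rceil$.*

*Proof.* Let $y$ be a local maximizer of $g(x,\cdot)$. If $\|y\|^2>\alpha$, then $g(x,\cdot)$ agrees near $y$ with its linear majorant $\langle x,\cdot\rangle$. So $y$ is a global maximizer.

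If $\|y\|^2\le\alpha<1/2$, then $y$ has at least three positive coordinates. Choose $z\ne0$ supported on them, with $\sum_l z_l=0$, $\langle x,z\rangle=0$ and $\langle y,z\rangle\ge0$. For small $t>0$, the point $y+tz$ lies in $Y$ and has larger norm than $y$. If $\|y\|^2<\alpha$, it has a larger value of $g$, which is impossible. If $\|y\|^2=\alpha$, it has the same value, so it is a local maximizer of the first kind. Then $y$ is global too.

Here $X=-\mathbb R^n_+$. Slater's condition, regularity and proper efficiency follow as in Theorem 4.

We have $J(0)=\{y\in Y\mid\|y\|^2\ge\alpha\}$. Relation (1) expresses the barycenter of $Y$ as a convex combination $\sum_{j=1}^k\theta_jy^j$ of points of $J(0)$. Their scalar products are nonnegative, so

$$\frac1n=\Big\|\sum_j\theta_jy^j\Big\|^2\ge\alpha\sum_j\theta_j^2\ge\frac\alpha k .$$

Thus $k\ge\frac n2-\frac14$, and the integer $k$ is at least $\lceil n/2\rceil$. □

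## DUALITY

Both duals of [3] maximize $f(u)$ over tuples $(u,v,(k,y^1,\dots,y^k),w)$ with $u\in X_0$, $v\in\mathbb R^p_+$, $\sum_i v_i=1$, $y^j\in Y$, $w\in\mathbb R^k_+$ and

$$\sum_{i=1}^pv_i\nabla f_i(u)+\sum_{j=1}^kw_j\nabla_xg(u,y^j)=0.\tag{9}$$

In $(MWD_1)$ one also requires $k\le n$ and $y^j\in J(u)$. In $(MWD_2)$ one requires only $\sum_jw_jg(u,y^j)\ge0$. Our upper bound carries over to strong duality.

**THEOREM 6.** *Let $a$ be weakly efficient and let the weak Slater condition hold. Suppose that, at every point of $X_0$, each $f_i$ is $(\Phi,\rho_i)^w$-semistrict quasi invex and each $g(\cdot,y)$ is both $(\Phi,\rho_y)^w$-quasi invex and $(\Phi,\rho_y)^w$-semistrict quasi invex, with $\rho_i,\rho_y\ge0$. If $Y\subset\mathbb R^q$ and $(C_d)$ holds at $a$, then $(MWD_1)$ has a weakly efficient solution with $u=a$ and $k\le\kappa(n,d,q)$.*

*Proof.* Dividing the multipliers of Corollary 1 by $\sum_i\lambda_i$ gives a feasible solution of this form. By the weak duality theorem [3, Theorem 7], under these assumptions no feasible solution of $(MWD_1)$ has $f_i(u)>f_i(a)$ for all $i$. □

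With one restriction fewer, strong duality fails even for the larger dual, and even approximately.

**THEOREM 7.** *For the problem* (8), *every feasible solution of $(MWD_1)$ or $(MWD_2)$ with $k<\kappa(n,d,q)$ satisfies, for all $x\in X$,*

$$\sum_{i=1}^pv_i\,(f_i(x)-f_i(u))\ \ge\ N(n,d,q)-k(d+1)\ \ge\ 1 .$$

*Proof.* It suffices to consider $(MWD_2)$. Put $N=N(n,d,q)$ and $c_l=\sum_iv_ic_{il}\ge1$ for $l\le N$. By (9), $\sum_jw_j\xi_l(y^j)=c_l$. The inequality $\sum_jw_jg(u,y^j)\ge0$ therefore reads

$$-\sum_iv_if_i(u)\ge\sum_jw_j\psi(\xi(y^j)).$$

For each $j$, choose a set $I_j$ attaining the maximum in the definition of $\psi(\xi(y^j))$. Their union $I$ has at most $k(d+1)$ elements, and

$$\sum_jw_j\psi(\xi(y^j))\ge\sum_jw_j\sum_{l\notin I}\xi_l(y^j)=\sum_{l\notin I}c_l\ge N-k(d+1).$$

The last number is at least $1$, because $k<\lceil N/(d+1)\rceil$. Since every $f_i$ is nonnegative on $X$, the result follows. □
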